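\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,enumitem,tikz}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\newenvironment{proofof}[1]
  {\renewcommand{\proofname}{Proof of #1}\begin{proof}}{\qed\end{proof}}

\begin{document}
\title{Tight Bounds on the Number of Leader--Potential Cuts
for Bilevel 0-1 Shortest-Path Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds on the Number of Leader--Potential Cuts}
\institute{}
\maketitle

\begin{abstract}
We determine how many cuts are needed to solve a bilevel program with a binary leader and a shortest-path follower in the framework of Pacheco, Carvalho, and Yu. There, the continuous relaxation keeps its bilinear optimality constraint, and cuts are linear inequalities valid for the leader--potential set. They proved that the complete family of root cuts closes the objective gap. We ask for the smallest family of cuts, root or not, that closes the gap for one given objective. For every leader set with at least two points, its worst-case size equals the largest size of a regular triangulation of that set. With $n\ge2$ leader variables, this is exactly $n!$ for an unconstrained leader, and exactly $2^n-n$ for a leader who may set at most two variables to one. Both values are attained on networks with $O(n^2)$ arcs, on which every smaller family leaves the initial bound unchanged. With $p\ge2$ follower paths, the worst case is exactly $p-1$, also when variable branchings are allowed and counted like cuts. Finally, when shortest paths are unique, the worst case is $2^n$ up to factors polynomial in $n$ and the network size, although $n!$ root cuts may still be needed where one other cut suffices.
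\end{abstract}

\section{Introduction}

In a bilevel program, a \emph{leader} commits to a decision and a \emph{follower} then responds optimally. We consider programs of the form
\begin{equation}\label{eq:bilevel}
\begin{aligned}
  \min_{\x,\y}\quad & c(\x,\y):=\bm c_x^\top\x+\bm c_y^\top\y\\
  \text{s.t.}\quad & \x\in\X,\qquad \y\in\arg\min_{\y'\in\Y}\bm q(\x)^\top\y'.
\end{aligned}
\end{equation}
The leader chooses from a nonempty set $\X\subseteq\{0,1\}^n$. The follower chooses from the set $\Y$ of path-incidence vectors of an acyclic network, whose arc costs $\bm q(\x)$ are affine in $\x$. Such followers appear in network pricing~\cite{LMS} and in reformulations of combinatorial followers by decision diagrams~\cite{LBC}.

Strong duality turns~\eqref{eq:bilevel} into a single-level problem in $\x$, $\y$, and node potentials $\bth$, with one bilinear constraint. Pacheco, Carvalho, and Yu~\cite{PCY} strengthen its continuous relaxation with linear inequalities valid for the \emph{leader--potential set}, which consists of the leader decisions together with their dual-feasible potentials. They prove that the \emph{root cuts}, whose only potential is that of the root, together recover the optimal value if the bilinear constraint is kept. They also prove that exact separation is NP-hard, and they construct potential coefficients that admit a violated cut at any fractional vertex. These results leave open how many cuts an algorithm has to add.

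For a polyhedral relaxation, few cuts are ever necessary. Given the objective, linear programming duality aggregates any finite family of cuts into one cut that yields the same bound. The bilinear constraint invalidates this argument, and we show that its conclusion fails as badly as it can. One objective may require as many cuts as a complete description of the root cuts, and far more cuts than there are leader decisions. This holds regardless of the potential coefficients and of the time spent choosing them.

We know of no earlier lower bound on the number of cuts for this relaxation. Value-function cuts for other binary bilevel models are developed by Zhou et al.~\cite{ZJS} and V\'asquez et al.~\cite{VLH}. Their exact formulations keep the leader binary, so that one cut per leader decision is enough. Conforti et al.~\cite{CDF} construct two $d$-polytopes with $d^2$ facets each whose Cayley embedding has $d^{\Omega(d)}$ facets. A facet count of this kind concerns all objectives at once and gives no bound for a single one. Exponential lower bounds for a single integer program are known for cuts derived by specified rules~\cite{Dash} and for branching~\cite{DDM}, whereas we allow every inequality valid for the leader--potential set.

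Our proofs use several known ideas. The midpoint argument is the hiding-set method of Kaibel and Weltge~\cite{KW}, which extends an idea of Jeroslow~\cite{Jer}. The connection between concave envelopes and subdivisions is classical~\cite{DRS,TRX}, as are the triangulations of the cube that we use~\cite{Lov,Sta,LP}. One upper bound is an exact-penalty argument in the spirit of~\cite{AW}. The new ingredients are the networks, which turn the cells of a subdivision, or the paths of the follower, into a hiding set of points that satisfy follower optimality and beat the optimal value.

\paragraph{Contributions and organization.}
Section~\ref{sec:setting} defines the relaxation and the cuts to which all our results refer. The results are as follows, with proofs in Appendix~\ref{app}.
\begin{enumerate}[label=(\roman*)]
\item For every leader set with at least two points, the worst-case number of cuts needed to close the gap equals the largest size of a regular triangulation of that set (Sections~\ref{sec:upper} and~\ref{sec:doubling}).
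\item For a leader who may set at most $k$ of $n$ variables to one, with $2\le k\le n$, this number is a sum of Eulerian numbers and is attained on a network of polynomial size. It equals $n!$ for $k=n$ and $2^n-n$ for $k=2$ (Section~\ref{sec:poly}).
\item In terms of the follower's paths, the worst case is exactly $|\Y|-1$. The lower bound also holds for the total number of variable branchings and cuts in a branch-and-cut proof, even if each leader variable affects only one arc. With $A$ arcs, the worst case is $\Theta(3^{A/3})$ (Section~\ref{sec:bc}).
\item When shortest paths from the root are unique, the worst case is $2^n$ up to factors polynomial in $n$ and the network size. For root cuts alone it remains $n!$, even on instances that one other cut solves (Section~\ref{sec:unique}).
\end{enumerate}

\section{Problem Setting}\label{sec:setting}

We recall the relaxation of~\cite{PCY} and then define the quantities to be bounded.

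\subsection{Network and strong-duality relaxation}

The network $(\mathcal V,\mathcal A)$ is acyclic and may have parallel arcs. Every node and arc lies on a path from the root $r$ to the destination $t$, and arc $a$ goes from $u(a)$ to $v(a)$. Let $\phi(\x)=\min_{\y\in\Y}\bm q(\x)^\top\y$, and define
\begin{align*}
 \mathcal P&=\{(\x,\bth)\in\conv(\X)\times\R^{\mathcal V}:
   \theta_t=0,\ \theta_{u(a)}-\theta_{v(a)}\le q_a(\x)\ \forall a\in\mathcal A\},\\
 \mathcal S&=\{(\x,\bth)\in\mathcal P:\x\in\X\},\\
 \Xi&=\{(\x,\bth,\y):(\x,\bth)\in\mathcal P,\ \y\in\conv(\Y),\
   \bm q(\x)^\top\y\le\theta_r\}.
\end{align*}
Here $\mathcal S$ is the leader--potential set and $\Xi$ is the continuous relaxation. An arc is \emph{active} at $(\x,\bth)$ if its inequality is tight. For $(\x,\bth)\in\mathcal P$ and $\y\in\conv(\Y)$,
\begin{equation}\label{eq:slack}
 \bm q(\x)^\top\y-\theta_r
 =\sum_{a\in\mathcal A}y_a\bigl(q_a(\x)-\theta_{u(a)}+\theta_{v(a)}\bigr)\ge0.
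\end{equation}
Hence $(\x,\bth,\y)\in\Xi$ exactly when every arc with $y_a>0$ is active. In that case, every path in a convex decomposition of $\y$ is a shortest path and has cost $\theta_r$.

\subsection{Cut numbers}

A \emph{cut} is any linear inequality $\bm\beta^\top\bth\le\bm\pi^\top\x+\pi_0$ that is valid for $\mathcal S$. It is a \emph{unit-supply cut} if its left-hand side is $\theta_u-\theta_v$ for distinct nodes joined by a $u\leadsto v$ path, and a \emph{root cut} if its left-hand side is $\theta_r$.

Let $z^*$ be the optimal value of~\eqref{eq:bilevel}. For a family $\mathcal C$ of cuts, let $z(\mathcal C)$ be the infimum of $c(\x,\y)$ over the points of $\Xi$ that satisfy $\mathcal C$. Then $z(\mathcal C)\le z^*$, and $\mathcal C$ \emph{closes the gap} if equality holds. The \emph{cut number} $\kappa$ of an instance is the smallest size of a family that closes the gap. The \emph{root cut number} $\kappa_r\ge\kappa$ is defined likewise with root cuts only.

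The objective is part of the instance, so the cuts may be tailored to it. Every algorithm that closes the gap by adding cuts must add at least $\kappa$ of them. This remains true if the bilinear constraint is relaxed, for instance by McCormick inequalities, since the bounds can then only get weaker.

\section{Closing the Gap with Cuts}\label{sec:cuts}

Section~\ref{sec:upper} bounds the cut numbers from above. Section~\ref{sec:doubling} matches one of these bounds for each leader set, and Section~\ref{sec:poly} does so with small networks for cardinality-constrained leaders. We begin with a small instance on which cuts cannot be aggregated.

\begin{example}\label{ex:two}
Let $\X=\{0,1\}^2$. The arcs $r\to u$ and $r\to v$ have costs $x_1$ and $1-x_1$. Each of $u$ and $v$ is joined to $t$ by two parallel arcs of costs $8x_1$ and $8x_2$. The follower visits $u$ exactly when $x_1=0$, so the objective $x_1+y_{ru}$ has $z^*=1$. In the coordinates $(x_1,x_2;\theta_r,\theta_u,\theta_v)$,
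\[
 \bigl(\tfrac12,\tfrac34;\tfrac92,4,4\bigr)+\bigl(\tfrac12,\tfrac14;\tfrac52,2,2\bigr)
 =\bigl(0,0;-\tfrac12,-\tfrac12,-\tfrac32\bigr)
 +\bigl(1,1;\tfrac{15}2,\tfrac{13}2,\tfrac{15}2\bigr).
\]
Both points on the left lie in $\mathcal P$ and have an active path through $v$, so they extend to points of $\Xi$ of value $1/2$. Both points on the right lie in $\mathcal S$. No cut therefore removes both points on the left, and $\kappa\ge2$.
\end{example}

\subsection{Upper bounds}\label{sec:upper}

For $f:\X\to\R$, the concave envelope $\hat f(\x)$ is the largest value of $\E f(\bxi)$ over random vectors $\bxi$ with values in $\X$ and mean $\x$. Its maximal domains of linearity are called \emph{cells}. They are polytopes with vertices in $\X$ and with the same affine hull as $\X$, and they subdivide $\conv(\X)$. If $\ell_\Delta$ is an affine function that agrees with $\hat f$ on the cell $\Delta$, then $\hat f=\min_\Delta\ell_\Delta$ on $\conv(\X)$.

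Let $\tau(\X)$ be the largest number of cells over all $f$. The subdivisions that arise in this way are the regular ones, and each is refined by a regular triangulation~\cite{DRS}. Thus $\tau(\X)$ is the largest number of maximal simplices in a regular triangulation of $\X$.

Theorem~1 of~\cite{PCY} states that adding $\theta_r\le\hat\phi(\x)$ to $\Xi$ gives the value $z^*$, where $\hat\phi$ is the envelope of the restriction of $\phi$ to $\X$. One root cut per cell is therefore enough. A different argument needs one root cut for each follower path but one.

\begin{proposition}\label{prop:upper}
Every instance satisfies $\kappa\le\kappa_r\le\min\{\tau(\X),\,|\Y|-1\}$. Moreover, $\tau(\X)\le n!$, and $\tau(\X)\le n!\vol(\conv(\X))$ if $\X$ is full-dimensional.
\end{proposition}

\subsection{The doubled network}\label{sec:doubling}

A \emph{chain} consists of bundles $e=1,\dots,m$ of parallel arcs, joined in series and ending at $t$. Let $\psi_e(\x)$ be the smallest arc cost in bundle $e$, and let $\psi=\sum_e\psi_e$. We describe potentials on a chain by their \emph{drops} $d_e$, where $d_e$ is the potential at the tail of bundle $e$ minus the potential at its head. The arc inequalities then read $d_e\le\psi_e(\x)$.

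Given a chain and an integer $K\ge2$, the \emph{doubled instance} has two copies of the chain that share only $t$ (Figure~\ref{fig:networks}). For $i\in\{0,1\}$, an arc $a_i$ of cost $g_i(\x)$ joins $r$ to the first node of copy $i$. These costs and the objective are
\begin{equation}\label{eq:entrance}
 g_0(\x)=(K-1)x_1,\qquad g_1(\x)=1-x_1,\qquad c(\x,\y)=x_1+y_{a_0}.
\end{equation}
The two entrance arcs are a variant of Example~1 of~\cite{PCY}. On their own, they create a gap that one cut closes. The two copies force a cut to account for the cost of the chain as well, and a linear inequality can follow that cost on only one domain of linearity. The next lemma makes this precise.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,scale=.9,font=\small,
  nd/.style={circle,draw,inner sep=1pt,minimum size=11pt}]
 \node[nd] (r) at (0,0) {$r$};   \node[nd] (t) at (5,0) {$t$};
 \node[nd] (a1) at (1.6,.7) {};  \node[nd] (a2) at (3.3,.7) {};
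 \node[nd] (b1) at (1.6,-.7) {}; \node[nd] (b2) at (3.3,-.7) {};
 \draw[->] (r) -- node[above left] {$g_0$} (a1);
 \draw[->] (r) -- node[below left] {$g_1$} (b1);
 \foreach \ang in {15,-15}{
   \draw[->] (a1) to[bend left=\ang] (a2); \draw[->] (a2) to[bend left=\ang] (t);
   \draw[->] (b1) to[bend left=\ang] (b2); \draw[->] (b2) to[bend left=\ang] (t);}
 \node[nd] (R) at (7,.3) {$r$};  \node[nd] (c1) at (8.6,.3) {};
 \node[nd] (c2) at (10.2,.3) {}; \node[nd] (T) at (11.8,.3) {$t$};
 \foreach \ang in {25,0,-25}{
   \draw[->] (R) to[bend left=\ang] (c1); \draw[->] (c1) to[bend left=\ang] (c2);
   \draw[->] (c2) to[bend left=\ang] (T);}
 \draw[->] (R) to[bend right=50] node[above] {$1$} (T);
\end{tikzpicture}
\caption{A doubled chain with two bundles (left), and a chain with a bypass, as used in Section~\ref{sec:bc} (right).}
\label{fig:networks}
\end{figure}

\begin{lemma}\label{lem:doubling}
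Let $H\subseteq\{\x\in\conv(\X):x_1=1/K\}$ be finite and nonempty. Suppose that, for any two distinct $\x,\x'\in H$, there is a random vector $\bxi$ with values in $\X$ and mean $(\x+\x')/2$ such that the numbers
\begin{equation}\label{eq:surplus}
 s_e=\E\,\psi_e(\bxi)-\tfrac12\bigl(\psi_e(\x)+\psi_e(\x')\bigr),\qquad e=1,\dots,m,
\end{equation}
are nonnegative and sum to at least $1$. Then the doubled instance has $z^*=1$, and $z(\mathcal C)=1/K$ for every family $\mathcal C$ of fewer than $|H|$ cuts.
\end{lemma}

Taking one point from each cell of a subdivision gives the exact worst case.

\begin{theorem}\label{thm:general}
Let $\X\subseteq\{0,1\}^n$ with $|\X|\ge2$, and let $K\ge2$ be an integer. There is an instance with leader set $\X$, four nodes, and $2\tau(\X)+2$ arcs such that $z^*=1$ and $z(\mathcal C)=1/K$ for every family of fewer than $\tau(\X)$ cuts. Consequently, over all instances with leader set $\X$,
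\[
 \max\kappa=\max\kappa_r=\tau(\X).
\]
\end{theorem}

Cuts other than root cuts thus give no saving in the worst case. Settling for an approximate bound gives none either, since the objective is nonnegative and $K$ is arbitrary.

\subsection{Networks of polynomial size}\label{sec:poly}

The network of Theorem~\ref{thm:general} lists the cells explicitly. If a subdivision is cut out by few hyperplanes, one bundle of two arcs per hyperplane can be used instead. This is the case for the leader sets
\[
 \X_{n,k}=\{\x\in\{0,1\}^n:x_1+\dots+x_n\le k\}.
\]
A \emph{descent} of a permutation $\sigma$ of $\{1,\dots,n\}$ is an index $j\ge2$ with $\sigma(j)<\sigma(j-1)$. Let $N(n,k)$ count the permutations with fewer than $k$ descents. In particular, $N(n,n)=n!$ and $N(n,2)=2^n-n$.

\begin{theorem}\label{thm:poly}
Let $2\le k\le n$ and $K\ge2$ be integers. Every instance with leader set $\X_{n,k}$ has $\kappa_r\le N(n,k)$. Some instance with this leader set has $z^*=1$ and
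\[
 z(\mathcal C)=1/K\quad\text{for every family $\mathcal C$ of fewer than $N(n,k)$ cuts.}
\]
Its network is series-parallel with $O(kn^2)$ arcs, and with $O(n^2)$ arcs if $k=n$. Its cost coefficients are integers of absolute value at most $2Kn^2$.
\end{theorem}

By Proposition~\ref{prop:upper}, the worst case over all instances with $n\ge2$ leader variables is therefore exactly $n!$, while enumeration examines only $2^n$ leader decisions. For $k=2$, there are $O(n^2)$ leader decisions, and yet $2^n-n$ cuts are necessary.

This obstacle is independent of the hardness of separation. The NP-hardness proof of~\cite{PCY} uses two parallel arcs, and there one cut closes the gap by Proposition~\ref{prop:upper}. In the other direction, the proof of Theorem~\ref{thm:poly} shows that $\hat\phi=\psi$ on our instances. A most violated root cut is then found by picking a cheapest arc in each bundle.

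\section{Branching and Ties}\label{sec:beyond}

The doubled instances have two special features. One branching on $x_1$ solves them, and those of Theorem~\ref{thm:poly} have many tied shortest paths. This section examines the role of each feature.

\subsection{Branch-and-cut}\label{sec:bc}

A \emph{branch-and-cut proof} is a finite binary tree. Each internal node branches on one coordinate of $\x$ or $\y$, which is fixed to $0$ in one child and to $1$ in the other. Each node may introduce \emph{local cuts}, that is, linear inequalities in $(\x,\bth)$ valid for all points of $\mathcal S$ that obey the fixings of $\x$ at that node. Descendants inherit fixings and cuts. At each leaf, every point of $\Xi$ that satisfies these fixings and cuts must have value at least $z^*$. The \emph{size} of the proof is the number of internal nodes plus the number of cuts introduced.

For linear 0-1 programs, variable branching can be simulated by equally many disjunctive cuts~\cite{Dash,BCDJ}. Theorem~\ref{thm:poly} shows that this fails for leader--potential cuts, since one branching can replace $n!$ of them. On other instances, however, branching saves nothing.

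Take a chain from $r$ to $t$ with bundles of sizes $b_1,\dots,b_m$. Give each of its arcs $a$ its own leader variable $x_a$ and the cost $2(1-x_a)$, and leave the leader unconstrained. Add a \emph{bypass} arc $r\to t$ of cost $1$ (Figure~\ref{fig:networks}), and use the objective $\sum_a x_a+m\,y_{\mathrm{bypass}}$. The leader thus pays for each toll that is waived, and is penalized if the follower avoids the chain.

\begin{theorem}\label{thm:bc}
For any positive integers $m,b_1,\dots,b_m$, the smallest branch-and-cut proof for the bypass instance has size exactly $b_1\cdots b_m=|\Y|-1$. In particular, $\kappa=\kappa_r=|\Y|-1$.
\end{theorem}

Both upper bounds on $\kappa_r$ in Proposition~\ref{prop:upper} are therefore exact. Bundles of size three also settle the dependence on the network size up to a constant factor.

\begin{corollary}\label{cor:arcs}
Over instances with $A\ge2$ arcs, the worst-case values of $\kappa$, of $\kappa_r$, and of the smallest size of a branch-and-cut proof all lie between $3^{A/3-1}$ and $3^{A/3}$.
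\end{corollary}

\subsection{Unique shortest paths}\label{sec:unique}

An instance has \emph{unique shortest paths} if, for every $\x\in\X$ and every node $u$, there is exactly one shortest $r\leadsto u$ path. This holds whenever the constant term of $\bm q$ avoids a finite union of hyperplanes. Few paths are then ever shortest, and unit-supply cuts can exclude the others through their prefixes.

\begin{proposition}\label{prop:unique}
On every instance with unique shortest paths, at most $|\mathcal A|\,|\X|$ unit-supply cuts close the gap. For every $n\ge3$, some such instance with $\X=\{0,1\}^n$ and $O(n^2)$ arcs has
\[
 \kappa\ge\binom{n-1}{\lfloor (n-1)/2\rfloor}\ge\frac{2^{n-1}}{n}.
\]
\end{proposition}

A factorial cut number on a network of polynomial size thus requires ties. The root cut number does not benefit from their absence.

\begin{proposition}\label{prop:root}
For every $n\ge2$, there is an instance with $\X=\{0,1\}^n$, $n(n-1)+2$ arcs, and unique shortest paths on which one unit-supply cut closes the gap, while $\kappa_r=n!$.
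\end{proposition}

It is suggested in~\cite{PCY} that root cuts be tried first, in part because they suffice. Proposition~\ref{prop:root} shows that relying on them alone can cost a factor of $n!$, and Proposition~\ref{prop:upper} shows that it never costs more.

\section{Conclusions}

We determined the worst-case number of leader--potential cuts that close the gap of the bilinear relaxation for one objective. It is $\tau(\X)$ in terms of the leader set, $n!$ in terms of the number of leader variables, $|\Y|-1$ in terms of the follower's paths, and $\Theta(3^{|\mathcal A|/3})$ in terms of the arcs. The last two bounds persist under variable branching.

Our lower bounds do not cover inequalities that involve $\y$ or additional variables, nor branching on general disjunctions. We also leave open the worst-case size of a branch-and-cut proof in terms of $n$ alone. By Theorem~\ref{thm:bc} and enumeration, it lies between $3^{\lfloor n/3\rfloor}$ and $2^n-1$.

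\appendix

\section{Deferred Proofs}\label{app}

Throughout, $U$ is a uniform random variable on $[0,1)$, and $\mathbf 1[\cdot]$ is the indicator of a condition.

\subsection{Upper bounds}

\begin{proofof}{Proposition~\ref{prop:upper}}
For each cell $\Delta$ of $\hat\phi$, the inequality $\theta_r\le\ell_\Delta(\x)$ is a root cut, because $\theta_r\le\phi(\x)\le\ell_\Delta(\x)$ on $\mathcal S$. Together these cuts impose $\theta_r\le\hat\phi(\x)$, which closes the gap by~\cite[Theorem~1]{PCY}. Hence $\kappa_r\le\tau(\X)$.

If $\X$ is full-dimensional, each cell contains a full-dimensional simplex with integer vertices, and so has volume at least $1/n!$. This gives $\tau(\X)\le n!\vol(\conv(\X))\le n!$. If $\X$ has dimension $d<n$, project it onto $d$ coordinates so that the projection is injective on its affine hull. This preserves $\tau$ and gives $\tau(\X)\le d!$.

For the bound $|\Y|-1$, choose $\varepsilon>0$ such that
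\[
 \bm q(\x)^\top\y'-\phi(\x)+\varepsilon\bigl(c(\x,\y')-z^*\bigr)\ge0
 \qquad\text{for all }(\x,\y')\in\X\times\Y.
\]
Such an $\varepsilon$ exists because there are finitely many pairs, and each pair either has $\bm q(\x)^\top\y'>\phi(\x)$ or is feasible for~\eqref{eq:bilevel}. For each fixed $\y'\in\Y$, the inequality
\begin{equation}\label{eq:pathcut}
 \theta_r\le\bm q(\x)^\top\y'+\varepsilon\bigl(c(\x,\y')-z^*\bigr)
\end{equation}
is therefore a root cut. At a point where all arcs of $\y'$ are active, it says that $c(\x,\y')\ge z^*$.

Let $\x^\circ$ minimize $\bm c_x^\top\x$ over $\X$, and let $\y^\circ$ be a shortest path for $\x^\circ$. Then $c(\x,\y^\circ)\ge c(\x^\circ,\y^\circ)\ge z^*$ for all $\x\in\conv(\X)$. Add~\eqref{eq:pathcut} for every $\y'\ne\y^\circ$, and let $(\x,\bth,\y)\in\Xi$ satisfy these cuts. By~\eqref{eq:slack}, each path $\y'$ in a convex decomposition of $\y$ is active, so $c(\x,\y')\ge z^*$. Averaging gives $c(\x,\y)\ge z^*$.
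\end{proofof}

\subsection{The doubled network}

\begin{proofof}{Lemma~\ref{lem:doubling}}
A shortest path through $a_i$ has cost $g_i(\x)+\psi(\x)$. The follower therefore uses $a_0$ if $x_1=0$ and $a_1$ if $x_1=1$. The objective equals $1$ in both cases, so $z^*=1$. At a point of $\Xi$ with $x_1<1/K$, we have $g_0(\x)<g_1(\x)$, and hence $y_{a_0}=1$. Every point of $\Xi$ thus has value at least $1/K$.

Let $\gamma=1-1/K$, the common value of $g_0$ and $g_1$ at $x_1=1/K$. For $\x\in H$, let $\bm p(\x)=(\x,\bth)$ have the drops $\psi_e(\x)$ in both copies and $\theta_r=\gamma+\psi(\x)$. This point lies in $\mathcal P$. The arc $a_1$ and a cheapest arc of each bundle of copy $1$ form an active path. Hence $\bm p(\x)$ extends to a point of $\Xi$ of value $1/K$.

We claim that the midpoint of $\bm p(\x)$ and $\bm p(\x')$ lies in $\conv(\mathcal S)$ for distinct $\x,\x'\in H$. Take $\bxi$ and $s_e$ as in the statement, and let $s=\sum_es_e\ge1>\gamma$. Assign to $\bxi$ the following drops $d^i_e$ in copy $i$ and the following root potential:
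\[
 d^i_e=\psi_e(\bxi)-\frac{s_e}{s}\bigl(s-\gamma+g_i(\bxi)\bigr),
 \qquad
 \theta_r=\psi(\bxi)-s+\gamma .
\]
Since $s_e\ge0$, $s>\gamma$, and $g_i(\bxi)\ge0$, we have $d^i_e\le\psi_e(\bxi)$. Moreover, $\theta_r-\sum_ed^i_e=g_i(\bxi)$, so both entrance inequalities hold. Every outcome is therefore a point of $\mathcal S$. Since $\E\,g_i(\bxi)=\gamma$, equation~\eqref{eq:surplus} gives
\[
 \E\,d^i_e=\tfrac12\bigl(\psi_e(\x)+\psi_e(\x')\bigr),
 \qquad
 \E\,\theta_r=\gamma+\tfrac12\bigl(\psi(\x)+\psi(\x')\bigr).
\]
The mean of this random point is the midpoint, which proves the claim.

A cut violated by two of the points $\bm p(\x)$ would be violated by their midpoint, which is impossible. A family of fewer than $|H|$ cuts therefore leaves some $\bm p(\x)$ feasible, and $z(\mathcal C)=1/K$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:general}}
Renumber the variables so that $x_1$ is not constant on $\X$. Choose $f$ with $\tau(\X)$ cells. Let the chain be a single bundle with one arc of cost $\ell_\Delta(\x)$ for each cell $\Delta$, so that $\psi=\hat f$ on $\conv(\X)$. The doubled network has the stated size.

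Each cell has the same affine hull as $\X$, so it has a vertex with $x_1=0$ and a vertex with $x_1=1$. Its relative interior therefore contains a point $\x^\Delta$ with $x^\Delta_1=1/K$. Let $H$ consist of these $\tau(\X)$ points.

For $\Delta'\ne\Delta$, we have $\ell_{\Delta'}(\x^\Delta)>\psi(\x^\Delta)$. Indeed, $\ell_{\Delta'}-\ell_\Delta$ is nonnegative on $\Delta$, and if it vanished at a relative interior point, it would vanish on the affine hull of $\X$. Now let $\bar\x$ be the midpoint of $\x^\Delta$ and $\x^{\Delta'}$, and let $\Delta''$ be a cell containing it. Since $\Delta''$ differs from at least one of $\Delta$ and $\Delta'$,
\[
 \psi(\bar\x)=\tfrac12\bigl(\ell_{\Delta''}(\x^\Delta)+\ell_{\Delta''}(\x^{\Delta'})\bigr)
 >\tfrac12\bigl(\psi(\x^\Delta)+\psi(\x^{\Delta'})\bigr).
\]
Multiplying $f$ by a large constant preserves the cells and makes each of these finitely many differences at least $1$. A random vector $\bxi$ attaining $\hat f(\bar\x)$ has $\E\,\psi(\bxi)\ge\E f(\bxi)=\psi(\bar\x)$. Hence Lemma~\ref{lem:doubling} applies, and Proposition~\ref{prop:upper} gives the matching upper bound.
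\end{proofof}

\subsection{Networks of polynomial size}

\begin{proofof}{Theorem~\ref{thm:poly}}
We start with two observations. First, suppose that bundle $e$ has two arcs whose cost difference is $\alpha>0$ at $\x$ and $-\alpha'<0$ at $\x'$. The identity $\min\{a,b\}=(a+b-|a-b|)/2$ gives
\begin{equation}\label{eq:kink}
 \psi_e\Bigl(\frac{\x+\x'}2\Bigr)-\frac{\psi_e(\x)+\psi_e(\x')}2
 =\frac{\min\{\alpha,\alpha'\}}2 .
\end{equation}
For an arbitrary bundle, the left-hand side is nonnegative by concavity. Second, for a permutation $\sigma$, the numbers
\[
 h^\sigma_j=\frac{n+\sigma(j)-\sigma(1)}{Kn},\qquad j=1,\dots,n,
\]
are distinct multiples of $1/(Kn)$ in $(0,1)$. They are ordered like the values $\sigma(j)$, and $h^\sigma_1=1/K$. Let $M=2Kn$.

\smallskip\noindent\emph{The case $k=n$.}
For each pair $i<j$, use a bundle with costs $Mx_i$ and $Mx_j$. The doubled network has $2n(n-1)+2$ arcs. For $\x\in[0,1]^n$, the vector with coordinates $\xi_j=\mathbf 1[U<x_j]$ satisfies
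\begin{equation}\label{eq:exact}
 \bxi\in\X,\qquad \E\,\bxi=\x,\qquad \E\,\psi_e(\bxi)=\psi_e(\x)\quad\text{for all }e.
\end{equation}
Let $H$ consist of the $n!$ points $\bm h^\sigma$. Two distinct permutations order some pair $i,j$ differently. For the bundle of this pair, \eqref{eq:kink} holds with $\alpha,\alpha'\ge M/(Kn)=2$. Applying~\eqref{eq:exact} to the midpoint verifies the hypothesis of Lemma~\ref{lem:doubling}.

\smallskip\noindent\emph{The network for general $k$.}
For $0\le i<j\le n$, write $x(i,j)=x_{i+1}+\dots+x_j$, and let $x(0,0)=0$. For each such pair with $j-i\ge2$ and each $\ell\in\{1,\dots,k-1\}$, use a bundle with costs $Mx(i,j)$ and $M\ell$. The doubled network has $2(k-1)n(n-1)+2$ arcs. For $\x\in[0,1]^n$ with $x(0,n)\le k$, use systematic sampling~\cite{Mad}:
\[
 \xi_j=\lfloor x(0,j)+U\rfloor-\lfloor x(0,j-1)+U\rfloor .
\]
The sums telescope, so $\xi(i,j)$ has mean $x(i,j)$ and equals $\lfloor x(i,j)\rfloor$ or $\lceil x(i,j)\rceil$. In particular, $\bxi\in\X_{n,k}$. The function $\min\{\cdot,\ell\}$ is affine between consecutive integers, so~\eqref{eq:exact} holds again. This also shows that $\conv(\X_{n,k})=\{\x\in[0,1]^n:x(0,n)\le k\}$.

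\smallskip\noindent\emph{The points for general $k$.}
We apply the map of Stanley~\cite{Sta} to $\bm h^\sigma$. For $\sigma$ with fewer than $k$ descents, let $h^\sigma_0=0$ and
\[
 x^\sigma_j=h^\sigma_j-h^\sigma_{j-1}+\mathbf 1[h^\sigma_j<h^\sigma_{j-1}]\in(0,1),
 \qquad j=1,\dots,n.
\]
Then $x^\sigma_1=1/K$, and $x^\sigma(0,j)$ equals $h^\sigma_j$ plus the number of descents at indices up to $j$. Hence $x^\sigma(0,n)<k$, and $\x^\sigma\in\conv(\X_{n,k})$. Each sum $x^\sigma(i,j)$ is congruent to $h^\sigma_j-h^\sigma_i$ modulo $1$, so its distance from every integer is at least $1/(Kn)$. For $1\le i<j\le n$,
\[
 \lfloor x^\sigma(i,j)\rfloor
 =\lfloor x^\sigma(0,j)\rfloor-\lfloor x^\sigma(0,i)\rfloor-\mathbf 1[\sigma(j)<\sigma(i)].
\]
The integer parts of all the sums $x^\sigma(i,j)$, $0\le i<j\le n$, therefore determine $\sigma$.

For $\sigma\ne\sigma'$, choose $i<j$ such that $x^\sigma(i,j)$ and $x^{\sigma'}(i,j)$ have different integer parts, and let $\ell$ be the larger one. Then $j-i\ge2$ and $1\le\ell\le k-1$, and the two sums lie on opposite sides of $\ell$. For the bundle $(i,j,\ell)$, \eqref{eq:kink} holds with $\alpha,\alpha'\ge2$. Lemma~\ref{lem:doubling} thus applies to the $N(n,k)$ points $\x^\sigma$.

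\smallskip\noindent\emph{The upper bound.}
The slab $\{\x\in[0,1]^n:j\le x(0,n)\le j+1\}$ has volume $1/n!$ times the number of permutations with exactly $j$ descents~\cite{Sta}. Hence $n!\vol(\conv(\X_{n,k}))=N(n,k)$, and Proposition~\ref{prop:upper} gives $\kappa_r\le N(n,k)$.

Finally, in both constructions $\psi$ is concave and agrees with $\phi$ on $\X$. Together with~\eqref{eq:exact}, this gives $\hat\phi=\psi$, as used in Section~\ref{sec:poly}.
\end{proofof}

\subsection{Branch-and-cut}

\begin{proofof}{Theorem~\ref{thm:bc}}
The upper bound follows from Proposition~\ref{prop:upper}. For binary $\x$, a path in the chain can be shortest only if $x_a=1$ on all its $m$ arcs. Every feasible solution thus has value at least $m$. The decision $\x=\bm0$ attains this value, so $z^*=m$.

For an $r\leadsto t$ path $\rho$ in the chain, let $\y^\rho$ be its incidence vector, and let $x^\rho_a=\mathbf 1[a\in\rho]$. For $a\in\rho$, let $\bm p^{\rho,a}=(\x,\bth)$ be as follows. The vector $\x$ is obtained from $\x^\rho$ by lowering $x_a$ to $3/4$. The drop is $1/2$ on the bundle of $a$ and $0$ on the others, so $\theta_r=1/2$. At this point, arc $a$ costs $1/2$, the other arcs of $\rho$ cost $0$, and the remaining arcs of the chain cost $2$. Hence $(\bm p^{\rho,a},\y^\rho)$ lies in $\Xi$ and has value $m-1/4$.

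\smallskip\noindent\emph{Claim.}
If $\rho\ne\rho'$, then the midpoint $(\bar\x,\bar\bth)$ of $\bm p^{\rho,a}$ and $\bm p^{\rho',a'}$ is a convex combination of points of $\mathcal S$ that agree with $\bar\x$ in all its binary coordinates.

To prove this, let $e^*$ be a bundle in which the paths differ. All coordinates of $\bar\x$ in $e^*$ are at most $1/2$. Set $\xi_b=\mathbf 1[U<\bar x_b]$ for each arc $b$ of the chain. Then $\bxi$ has mean $\bar\x$ and preserves its binary coordinates, and
\[
 \psi_e(\bxi)=2\cdot\mathbf 1\bigl[U\ge\max\nolimits_{b\in e}\bar x_b\bigr],
 \qquad \E\,\psi_e(\bxi)=\psi_e(\bar\x).
\]
The midpoint lies in $\mathcal P$ and has nonnegative drops, so these drops are $\lambda_e\psi_e(\bar\x)$ for some $\lambda_e\in[0,1]$. Define
\[
 \theta_r=\mathbf 1[U\ge\tfrac12],\qquad
 d_e=\lambda_e\psi_e(\bxi)\quad(e\ne e^*),\qquad
 d_{e^*}=\theta_r-\sum_{e\ne e^*}d_e .
\]
The bypass inequality $\theta_r\le1$ holds, and $0\le d_e\le\psi_e(\bxi)$ for $e\ne e^*$. Also, $d_{e^*}\le\mathbf 1[U\ge\frac12]\le\psi_{e^*}(\bxi)$. Each of the finitely many outcomes therefore lies in $\mathcal S$. The means of $\theta_r$ and of $d_e$ for $e\ne e^*$ are the values at the midpoint, and by linearity so is the mean of $d_{e^*}$. This proves the claim.

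\smallskip
Now fix a branch-and-cut proof. For each of the $b_1\cdots b_m$ paths $\rho$, consider the leaf whose fixings are satisfied by $(\x^\rho,\y^\rho)$. Call $\rho$ \emph{fixed} if this leaf fixes $x_a$ for every $a\in\rho$.

Distinct fixed paths have distinct leaves, because $\x^{\rho'}$ vanishes on some arc of $\rho$ when $\rho'\ne\rho$. None of these is the leaf reached by always taking the child with value $0$. The number of fixed paths is thus at most the number of leaves minus one, which is the number of internal nodes.

If $\rho$ is not fixed, choose $a\in\rho$ such that $x_a$ is free at its leaf. The point $(\bm p^{\rho,a},\y^\rho)$ satisfies all fixings of the leaf and has value below $z^*$. It must violate a cut introduced at the leaf or at an ancestor, and we charge $\rho$ to that cut. Suppose that two paths were charged to the same cut. Both points would obey the fixings of the node that introduced it, and their midpoint would violate it. By the claim, so would a point of $\mathcal S$ obeying those fixings, contrary to local validity. Hence the number of paths that are not fixed is at most the number of cuts. Adding the two counts gives the lower bound.
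\end{proofof}

\begin{proofof}{Corollary~\ref{cor:arcs}}
Choosing one outgoing arc at each node other than $t$ determines an $r\leadsto t$ path, and every path arises in this way. Thus $|\Y|$ is at most the product of these outdegrees. Since $d\le3^{d/3}$ for every positive integer $d$, we get $|\Y|\le3^{A/3}$, and Proposition~\ref{prop:upper} gives the upper bound. For the lower bound, apply Theorem~\ref{thm:bc} with $\lfloor(A-1)/3\rfloor\ge A/3-1$ bundles of size three and at most two bundles of size one.
\end{proofof}

\subsection{Unique shortest paths}

\begin{proofof}{Proposition~\ref{prop:unique}}
Let $\Pi_u$ be the set of $r\leadsto u$ paths that are shortest for at least one $\x\in\X$. Then $|\Pi_u|\le|\X|$, and $\Pi_r$ contains only the empty path. Write $q_\rho(\x)$ for the cost of a path $\rho$. For each arc $a$ and each $\rho\in\Pi_{u(a)}$, we add at most one cut for the extended path $\rho a$.
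\begin{itemize}
\item If $\rho a\notin\Pi_{v(a)}$, then for some $\delta>0$ its cost exceeds the $r\leadsto v(a)$ distance by at least $\delta$ for every $\x\in\X$. On $\mathcal S$, this distance is at least $\theta_r-\theta_{v(a)}$. We add the cut $\theta_r-\theta_{v(a)}\le q_{\rho a}(\x)-\delta$.
\item If $v(a)=t$ and $\rho a\in\Pi_t$, we add the cut~\eqref{eq:pathcut} for $\rho a$.
\end{itemize}
These are at most $|\mathcal A|\,|\X|$ unit-supply cuts. Let $(\x,\bth,\y)\in\Xi$ satisfy them, and let $\y'$ be a path in a convex decomposition of $\y$. All its arcs are active, so each prefix $\rho$ ending at a node $v$ satisfies $\theta_r-\theta_v=q_\rho(\x)$. The first prefix outside its set $\Pi_v$ would violate a cut of the first type. Hence the whole path belongs to $\Pi_t$, and~\eqref{eq:pathcut} gives $c(\x,\y')\ge z^*$. Averaging shows that the gap is closed.

For the lower bound, take $K=2$ and one bundle with costs $4x_i$ and $4x_j+2$ for each pair $2\le i<j\le n$. For binary $\x$, the two costs in each bundle differ, and so do $g_0(\x)$ and $g_1(\x)$. The doubled instance thus has unique shortest paths. Whenever $x_i$ and $x_j$ are binary, $\psi_{ij}(\x)=2x_i+2x_ix_j$.

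For each $I\subseteq\{2,\dots,n\}$ of size $\lfloor(n-1)/2\rfloor$, let $H$ contain the point with $x_1=1/2$ whose other coordinates indicate $I$. For two such sets $I\ne J$, let $\bxi$ be the indicator vector of $I\cap J$ or of $\{1\}\cup I\cup J$, each with probability $1/2$. Its mean is the midpoint of the two points. For the bundle $e=\{i,j\}$,
\[
 s_e=\mathbf 1[e\subseteq I\cap J]+\mathbf 1[e\subseteq I\cup J]
     -\mathbf 1[e\subseteq I]-\mathbf 1[e\subseteq J].
\]
This equals $1$ if $e$ has one element in each of $I\setminus J$ and $J\setminus I$, and $0$ otherwise. Both differences are nonempty, so Lemma~\ref{lem:doubling} gives $\kappa\ge|H|$. Finally, $|H|$ is the largest of $n$ binomial coefficients that sum to $2^{n-1}$.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:root}}
Let $K=2$, $m=\binom n2$, and $M=4n(m+1)$. Join $r$ to a node $w$ by two parallel arcs $a_0$ and $a_1$, with the costs and objective in~\eqref{eq:entrance}. Join $w$ to $t$ by a single chain that has a bundle with costs $Mx_i$ and $Mx_j+1$ for each pair $i<j$. Parallel arcs have different costs at every binary $\x$, so shortest paths are unique. As in Lemma~\ref{lem:doubling}, $z^*=1$.

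The inequality $\theta_r-\theta_w\le0$ is a cut, because $\min\{g_0,g_1\}=0$ on $\X$. Consider a point of $\Xi$ that satisfies it. If $y_{a_1}>0$, then $a_1$ is active, so $1-x_1\le0$. Otherwise $y_{a_0}=1$. The value is at least $1$ in both cases, so this cut closes the gap.

It remains to show that $\kappa_r\ge n!$. Let $\psi^0(\x)=M\sum_{i<j}\min\{x_i,x_j\}$. The cost $\psi$ of the chain satisfies $\psi^0\le\psi\le\psi^0+m$, and $\phi=\psi$ on $\X$. Give each point $\bm h^\sigma$ from the proof of Theorem~\ref{thm:poly} its shortest-path potentials. Both entrance arcs are then active, so the point extends to a point of $\Xi$ of value $1/2$. Its root potential satisfies
\[
 \theta^\sigma_r=\tfrac12+\psi(\bm h^\sigma)\le\psi^0(\bm h^\sigma)+m+1.
\]
For $\sigma\ne\sigma'$, let $\bar\x$ be the midpoint of $\bm h^\sigma$ and $\bm h^{\sigma'}$, and let $\xi_j=\mathbf 1[U<\bar x_j]$. Some term of $\psi^0$ satisfies~\eqref{eq:kink} with $\alpha,\alpha'\ge M/(2n)=2(m+1)$, and the other terms are concave. For every root cut $\theta_r\le\bm\pi^\top\x+\pi_0$, we obtain
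\[
 \tfrac12\bigl(\theta^\sigma_r+\theta^{\sigma'}_r\bigr)
 \le\psi^0(\bar\x)=\E\,\psi^0(\bxi)\le\E\,\phi(\bxi)\le\bm\pi^\top\bar\x+\pi_0 .
\]
The last step holds because the shortest-path potentials at each $\x\in\X$ give a point of $\mathcal S$ with $\theta_r=\phi(\x)$. Each root cut therefore removes at most one of the $n!$ points. Hence $\kappa_r\ge n!$, and equality follows from Proposition~\ref{prop:upper}.
\end{proofof}

\end{document}
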